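# A Coupling Theorem for $m$th-degree Inverse Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a Strassen-type theorem for upward inverse stochastic dominance of every degree. If $F$ dominates $G$ at degree $m$, then incomes $X\sim F$ and $Y\sim G$ can be coupled so that, given $X$, the expected minimum of $m-1$ independent draws of $Y$ is at most $X$. The construction uses symmetric Nash equilibria. Such a coupling is shown to exist exactly when the two populations can be divided into subgroups within each of which dominance holds. For third-degree downward dominance, subgroups with two income levels under $F$ suffice, and one level does not. We also find the exact fraction of Atkinson welfare that is guaranteed by upward dominance of any degree and by third-degree downward dominance.

## 1 Introduction

Second-degree stochastic dominance can be explained one income level at a time. A distribution $F$ dominates $G$ if and only if there is a pair $X\sim F$, $Y\sim G$ with $E[Y\mid X]\le X$ (Strassen, 1965). Each sure income $x$ then dominates the distribution with which it is matched. Ordinary third-degree dominance has no such explanation, because a sure income dominates a distribution at the third degree only if it already does so at the second. More generally, Yang and Yang (2026) show that an order defined by a cone of test functions admits order-preserving couplings if and only if the cone is closed under minima.

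Inverse stochastic dominance (ISD), due to Muliere and Scarsini (1989), is defined by repeated integrals of the quantile function. From the third degree on it is not preserved by mixing populations, so it lies outside that theory. Its rank-dependent welfare content is studied by Wang and Young (1998), Zoli (1999), and Aaberge et al. (2021), who distinguish upward from downward dominance. De La Cal and Cárcamo (2010) characterize upward ISD through expected order statistics, and Guan et al. (2026) derive further inequalities for expected minima. Jiang et al. (2023) construct tests of both types of ISD from independent samples or matched pairs. These results compare the two marginal distributions. They do not say whether dominance lets us match the two populations so that it holds at every single income level.

We show that upward ISD of every degree has this property. We then characterize the pairs of distributions that can arise from dominance within subgroups. At the third degree the subgroups of $F$ may be prescribed arbitrarily, which extends the second-degree theorem of Cartier et al. (1964). This stronger statement is false at every higher degree. For third-degree downward ISD, we show that two income levels per subgroup suffice and one does not. Finally, we compute what ISD guarantees to a utilitarian planner. For example, third-degree upward dominance guarantees the fraction $2/e$ of geometric mean income, and no larger fraction. To our knowledge, these coupling results and constants are new.

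The closest mathematical work is in interpolation theory. Upward ISD orders survival functions by their $K$-functionals for the couple $(L^{m-1},L^\infty)$. The usual approach would map one survival function to the other by a linear contraction of both spaces. This can be done with the loss of a constant factor (Lorentz and Shimogaki, 1971), but Ameur and Cwikel (2005) show that a loss is unavoidable already for $(\ell^2_8,\ell^\infty_8)$. Our proof uses no linear operator and loses no constant.

***Notation.*** Let $\mathcal P$ be the set of cumulative distribution functions (CDFs) on $[0,\infty)$ with finite mean. For $F\in\mathcal P$, let $\bar F=1-F$, and let $Q_F$ and $\mu_F$ denote the quantile function and the mean. An integral written without limits or differential is a Lebesgue integral over $[0,\infty)$. With the metric $\int|F-G|=\int_0^1|Q_F-Q_G|\,\mathrm dt$, the space $\mathcal P$ is complete and separable. Let $\delta_x$ denote the distribution concentrated at $x$, and let $x_+=\max\{x,0\}$. Monotonicity is weak unless called strict. Throughout, $m\ge3$ is an integer and $r=m-1$.

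## 2 Subgroups and $m$th-degree Inverse Stochastic Dominance

For $F\in\mathcal P$ and $p\in[0,1]$, the curves of Aaberge et al. (2021) are

$$
\Lambda_F^m(p)=\frac{1}{(m-2)!}\int_0^1(p-t)_+^{m-2}Q_F(t)\,\mathrm dt,
$$

$$
\tilde\Lambda_F^m(p)=\frac{1}{(m-2)!}\int_0^1\left[(1-p)^{m-2}-(t-p)_+^{m-2}\right]Q_F(t)\,\mathrm dt.
$$

We use the weak orders that form the null hypotheses of Jiang et al. (2023).

**Definition 2.1.** We write $F\succeq_m^uG$ (upward dominance) if $\Lambda_F^m\ge\Lambda_G^m$ on $[0,1]$. We write $F\succeq_m^dG$ (downward dominance) if $\tilde\Lambda_F^m\ge\tilde\Lambda_G^m$ on $[0,1]$.

Substituting $Q_F(t)=\int_0^\infty 1(F(y)<t)\,\mathrm dy$ gives, for $s\in[0,1]$,

$$
r!\,\Lambda_F^m(1-s)=\int(\bar F-s)_+^r,\qquad \tilde\Lambda_F^3(1-s)=\int\rho_s(\bar F), \tag{1}
$$

where $\rho_s(v)=\int_0^v\min\{t,s\}\,\mathrm dt$. The first identity appears in Wang and Young (1998). Define

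$$
W_m(F)=r!\,\Lambda_F^m(1)=\int\bar F^{\,r}.
$$

This is the expected minimum of $r$ independent draws from $F$, and it is the generalized Gini welfare function of Donaldson and Weymark (1980). In particular, $W_3$ is the mean multiplied by one minus the Gini coefficient. The map $W_m$ is continuous and convex on $\mathcal P$. Since $(v-s)_+\le(1-s)v$ for $v\in[0,1]$, it follows from (1) that

$$
\delta_x\succeq_m^uG\iff W_m(G)\le x. \tag{2}
$$

**Definition 2.2.** An *$m$-coupling* of $(F,G)$ is a pair $X\sim F$, $Y\sim G$ such that the conditional CDF $G_x$ of $Y$ given $X=x$ satisfies $W_m(G_x)\le x$ for $F$-almost every $x$. Equivalently, if $Y_1,\dots,Y_{m-1}$ are independent draws from $G_X$ given $X$, then

$$
E\left[\min\{Y_1,\dots,Y_{m-1}\}\mid X\right]\le X\quad\text{almost surely}.
$$

**Definition 2.3.** A *subgroup decomposition* of $(F,G)$ is a Borel probability measure $\Pi$ on pairs $(F',G')\in\mathcal P^2$ such that $F=\int F'\,\mathrm d\Pi$ and $G=\int G'\,\mathrm d\Pi$. Dominance holds *within subgroups* if some such $\Pi$ is concentrated on pairs in which $F'$ dominates $G'$.

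Dominance within subgroups is dominance conditional on a covariate that has the same distribution in both populations. It does not imply dominance. For instance, let $F$ and $G$ be the distributions of the income vectors $(1,1,4,4)$ and $(0,4,4,4)$. By (2), the first two incomes satisfy third-degree upward dominance, and so do the last two. Yet $W_3(F)=7/4<9/4=W_3(G)$.

## 3 Coupling Construction

### 3.1 Upward Dominance

We build the coupling by mixing simple ones. Each simple coupling cuts both populations at the same ranks and matches individuals at random inside corresponding blocks. The next lemma chooses the blocks.

**Lemma 3.1.** *Let $s_i=i/n$ and $0=A_0<A_1<\dots<A_n$. There are numbers $\nu_0,\dots,\nu_{n-1}\ge0$ and indices $0=i_0<\dots<i_L=n$ such that $\Psi(v)=\sum_j\nu_j(v-s_j)_+^r$ satisfies*

*(i) $\Psi(s_i)\le A_i$ for $i=0,\dots,n$;*

*(ii) $\Psi(v)\ge\sum_{l=1}^L(A_{i_l}-A_{i_{l-1}})\,\theta_l(v)^r$ for all $v\in[0,1]$, where*

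$$
\theta_l(v)=\min\left\{1,\frac{(v-s_{i_{l-1}})_+}{s_{i_l}-s_{i_{l-1}}}\right\}.
$$

Combining Lemma 3.1 with the minimax theorem gives our main result.

**Proposition 3.1.** *If $F,G\in\mathcal P$ and $F\succeq_m^uG$, then $(F,G)$ has an $m$-coupling.*

No condition beyond finite means is needed. The proof also works for $m=2$, where it gives the supermartingale coupling recalled in the introduction.

The example in Section 2 shows that the converse fails. To describe exactly when an $m$-coupling exists, let $\mathcal U$ be the set of bounded, increasing, concave functions on $[0,\infty)$. For $u\in\mathcal U$, define

$$
u^{[m]}(x)=\sup\left\{\int u\,\mathrm dH:\ H\in\mathcal P,\ W_m(H)\le x\right\}.
$$

Convexity of $W_m$ implies that $u^{[m]}\in\mathcal U$.

**Proposition 3.2.** *For $F,G\in\mathcal P$, the following statements are equivalent.*

*(i) $F$ dominates $G$ within subgroups in the order $\succeq_m^u$.*

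*(ii) $(F,G)$ has an $m$-coupling.*

*(iii) $\int u\,\mathrm dG\le\int u^{[m]}\,\mathrm dF$ for every $u\in\mathcal U$.*

The equivalence of (ii) and (iii) is a duality of the kind found in Strassen (1965) and Gozlan et al. (2017). The new part is their equivalence with (i). When the covariate that defines the subgroups is unobserved, the moment inequalities in (iii) are therefore all the testable implications of conditional upward ISD.

### 3.2 Prescribed Subgroups

Proposition 3.1 divides $F$ as finely as possible. One might expect to reach this division by splitting $F$ step by step while preserving dominance. The next proposition shows that arbitrary splits are available only at the third degree.

**Proposition 3.3.** *(i) Suppose that $F\succeq_3^uG$ and $F=\sum_{i=1}^n\pi_iF_i$, where $F_i\in\mathcal P$ and the shares $\pi_i>0$ sum to one. Then there are $G_i\in\mathcal P$ with $G=\sum_i\pi_iG_i$ and $F_i\succeq_3^uG_i$ for every $i$.*

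*(ii) For every $m\ge4$, the corresponding statement for $\succeq_m^u$ is false, even if $F$ is split at its median and $G$ is uniform.*

### 3.3 Downward Dominance

Downward dominance implies $\mu_F\ge\mu_G$, as is seen by dividing $\tilde\Lambda^m(p)$ by $(1-p)^{m-2}$ and letting $p\uparrow1$. Also, (1) and the inequality $\rho_s(1)\le4\rho_s(1/2)$ give

$$
\tfrac12\delta_0+\tfrac12\delta_4\succeq_3^d\delta_1. \tag{3}
$$

Every coupling of this pair matches $\delta_0$ with $\delta_1$. Thus subgroups with one income level do not suffice for downward dominance.

**Proposition 3.4.** *If $F,G\in\mathcal P$ and $F\succeq_3^dG$, then $(F,G)$ has a subgroup decomposition concentrated on pairs $F'\succeq_3^dG'$ in which $F'$ has at most two support points.*

We do not know whether two points suffice for downward dominance of degree $m\ge4$.

## 4 Welfare Application

Propositions 3.1 and 3.2 show that $F\succeq_m^uG$ implies $\int u\,\mathrm dG\le\int u^{[m]}\,\mathrm dF$. By (2), the function $u^{[m]}$ cannot be lowered at any point. We now find explicit bounds for the utility functions of Atkinson (1970).

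For $a\le1$, let $u_a(y)=y^a/a$, with $u_0(y)=\log y$. The equally distributed equivalent income $M_a(F)\ge0$ is defined by $u_a(M_a(F))=\int u_a\,\mathrm dF$, where the value $-\infty$ is allowed. The number $1-a$ is the inequality aversion. For $w\in\{u,d\}$, let $K_m^w(a)$ be the smallest constant $K$ such that

$$
F\succeq_m^wG\implies M_a(G)\le K\,M_a(F),
$$

and let $K_m^w(a)=\infty$ if there is none.

**Proposition 4.1.** *If $a\ge1/r$, then $K_m^u(a)=\infty$. If $a<1/r$, then*

$$
K_m^u(a)=\frac1r\left(\frac{1-a}{1-ra}\right)^{(1-a)/a}\ \text{ for }a\ne0,\qquad K_m^u(0)=\frac{e^{r-1}}{r}.
$$

**Proposition 4.2.** *If $a\le1/2$, then $K_m^d(a)=\infty$. If $1/2<a\le1$, then*

$$
K_3^d(a)=2^{-1/a}\,\frac{2a}{2a-1},\qquad K_3^d(a)\le K_m^d(a)\le(m-2)K_3^d(a).
$$

The ranges in which these constants are finite agree with classical interpolation theory. The contribution is the exact values, which we have not determined for downward dominance with $m\ge4$. Table 1 evaluates the formulas.

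**Table 1: Guaranteed Fraction $1/K_m^w(a)$ of Atkinson Welfare**

| Inequality aversion $1-a$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | 1 | 2 | 3 |
|---|---|---|---|---|---|---|---|---|
| Downward, $m=3$ | 1 | 0.960 | 0.840 | 0 | 0 | 0 | 0 | 0 |
| Upward, $m=3$ | 0 | 0 | 0 | 0 | 0.593 | 0.736 | 0.889 | 0.930 |
| Upward, $m=4$ | 0 | 0 | 0 | 0 | 0.111 | 0.406 | 0.750 | 0.842 |

The two third-degree criteria, which are the ones that Jiang et al. (2023) apply to incomes in the United Kingdom, divide the Atkinson family at inequality aversion $1/2$. Downward dominance gives a guarantee exactly below this value, and upward dominance exactly above it.

## 5 Proofs of Results

We use the following approximations. Let $F^{(n)}$ put mass $1/n$ on each of the averages of $Q_F$ over the intervals $((i-1)/n,i/n)$. Let $G_{(n)}$ be the distribution of $\min\{\lfloor nY\rfloor/n,n\}$ for $Y\sim G$. Then $F^{(n)}\to F$ and $G_{(n)}\to G$ in $\mathcal P$.

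The weights on $Q_F(t)$ in $\Lambda_F^m$ and $\tilde\Lambda_F^m$ are nonnegative and decreasing in $t$. Hence $G\succeq_m^wG_{(n)}$, and Chebyshev's integral inequality on each interval gives $F^{(n)}\succeq_m^wF$. In particular, $F\succeq_m^wG$ implies $F^{(n)}\succeq_m^wG_{(n)}$.

**Lemma 5.1.** *Let $\mathcal R\subset\mathcal P^2$ be closed. The set of pairs that have a subgroup decomposition concentrated on $\mathcal R$ is closed.*

**Proof of Lemma 5.1.** Let $(F_n,G_n)\to(F,G)$, with decompositions $\Pi_n$ concentrated on $\mathcal R$. Convergence in $\mathcal P$ implies uniform integrability. So there is a continuous $\varphi\ge0$ with $\varphi(y)/y\to\infty$ and $\sup_n\int\varphi\,\mathrm d(F_n+G_n)<\infty$. The sets $\{(F',G'):\int\varphi\,\mathrm d(F'+G')\le C\}$ are compact, so $\{\Pi_n\}$ is tight by Markov's inequality.

Any weak limit point $\Pi$ is concentrated on $\mathcal R$. For bounded continuous $h$, the map $F'\mapsto\int h\,\mathrm dF'$ is bounded and continuous. It follows that $\Pi$ is a decomposition of $(F,G)$. ∎

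Given shares $\pi_1,\dots,\pi_n>0$ that sum to one, we call $(G_1,\dots,G_n)\in\mathcal P^n$ a *split* of $G$ if $\sum_i\pi_iG_i=G$.

**Lemma 5.2.** *The set of splits of $G\in\mathcal P$ is convex and compact. Let $\Phi_1,\dots,\Phi_J$ be continuous convex real functions on it. Suppose that for all $c_1,\dots,c_J>0$, some split satisfies $\sum_jc_j\Phi_j\le0$. Then some split satisfies $\Phi_j\le0$ for every $j$.*

**Proof of Lemma 5.2.** Convexity is clear. Compactness follows from Helly's selection theorem and dominated convergence, because $\bar G_i\le\bar G/\pi_i$.

The minimum of $\sum_jc_j\Phi_j$ over splits is continuous in $c$, so it is nonpositive on the whole probability simplex. For a continuous convex-concave function on a product of compact convex sets, the minimum and the maximum may be interchanged (Sion, 1958). Hence the minimum of $\max_j\Phi_j$ over splits is nonpositive. ∎

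**Proof of Lemma 3.1.** Define a square matrix $B$, indexed by $0,\dots,n-1$, by

$$
B_{0j}=\frac{(1-s_j)^r}{A_n},\qquad B_{ij}=\frac{(s_i-s_j)_+^r}{A_i}\quad(1\le i\le n-1).
$$

Every finite symmetric game has a symmetric equilibrium (Nash, 1951). That is, there is a probability vector $\sigma$ such that

$$
(B\sigma)_i=\omega:=\max_k(B\sigma)_k\quad\text{whenever }\sigma_i>0.
$$

Row $0$ of $B$ is positive, so $\omega>0$. Let $j$ be the smallest index with $\sigma_j>0$. If $j\ge1$, then $(B\sigma)_j=0<\omega$, which is impossible. Thus $\sigma_0>0$.

Set $\nu=\sigma/\omega$. Then $\Psi(0)=0$, $\Psi(s_i)/A_i=(B\sigma)_i/\omega$ for $1\le i<n$, and $\Psi(1)/A_n=(B\sigma)_0/\omega=1$. This proves (i). Let $0=i_0<\dots<i_{L-1}$ be the indices with $\nu_i>0$, and let $i_L=n$. Equality holds in (i) at all these indices.

Fix $l$, write $b=s_{i_{l-1}}$ and $b'=s_{i_l}$, and let $v=b+\theta(b'-b)$ with $\theta\in[0,1]$. For $s\le b$,

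$$
(v-s)^r-(b-s)^r=r\theta\int_0^{b'-b}(b-s+\theta t)^{r-1}\,\mathrm dt\ge\theta^r\left[(b'-s)^r-(b-s)^r\right].
$$

Every term of $\Psi$ with $\nu_j>0$ and $s_j>b$ has $s_j\ge b'$, and so vanishes on $[b,b']$. Therefore

$$
\Psi(v)\ge\Psi(b)+\theta^r\left[\Psi(b')-\Psi(b)\right]=A_{i_{l-1}}+\theta^r(A_{i_l}-A_{i_{l-1}}).
$$

The last expression is the right side of (ii) at $v$. ∎

**Proof of Proposition 3.1.** Consider the closed set $\mathcal R_m=\{(\delta_x,H)\in\mathcal P^2:W_m(H)\le x\}$. An $m$-coupling gives a decomposition concentrated on $\mathcal R_m$, namely the law of $(\delta_X,G_X)$. Conversely, given such a decomposition, draw $(\delta_X,H)$ from it and then draw $Y$ from $H$. Since $\bar G_X(y)=E[\bar H(y)\mid X]$, Jensen's inequality yields

$$
W_m(G_X)\le E[W_m(H)\mid X]\le X.
$$

By Lemma 5.1, the pairs that have an $m$-coupling therefore form a closed set. Replacing $F$ by $F^{(n)}$, we may assume that $F$ puts mass $1/n$ on each of $x_1\ge\dots\ge x_n$.

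We need a split of $G$ with equal shares such that $W_m(G_i)\le x_i$ for all $i$. By Lemma 5.2, it is enough to find, for given $c_1,\dots,c_n>0$, a split with

$$
\sum_ic_iW_m(G_i)\le\sum_ic_ix_i. \tag{4}
$$

Apply Lemma 3.1 with $A_i=c_1+\dots+c_i$, and set $\bar G_i=\theta_l(\bar G)$ for $i_{l-1}<i\le i_l$. These are survival functions. They form a split because $\sum_l(s_{i_l}-s_{i_{l-1}})\theta_l(v)=v$. By Lemma 3.1(ii), and then by dominance and (1),

$$
\sum_ic_iW_m(G_i)=\int\sum_l(A_{i_l}-A_{i_{l-1}})\,\theta_l(\bar G)^r\le\int\Psi(\bar G)\le\int\Psi(\bar F).
$$

If exactly $j$ of the $x_i$ exceed $y$, then $\bar F(y)=s_j$, and Lemma 3.1(i) gives

$$
\Psi(\bar F(y))\le A_j=\sum_ic_i1(x_i>y).
$$

Integrating over $y$ proves (4). ∎

**Proof of Proposition 3.2.** By (2), statement (ii) implies (i). It implies (iii) by conditioning on $X$. If (i) holds, Proposition 3.1 therefore gives $\int u\,\mathrm dG'\le\int u^{[m]}\,\mathrm dF'$ in almost every subgroup. Integrating with respect to $\Pi$ gives (iii).

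Suppose that (iii) holds. Since $u$ is increasing and $u^{[m]}$ is concave, (iii) also holds for $(F^{(n)},G_{(n)})$. As in the preceding proof, it is enough to establish (4) when $F$ has equal masses at $x_1,\dots,x_n$ and $G$ has finite support.

For $h\ge0$, the maximizer of $hk-c_ik^r$ over $k\in[0,1]$ is

$$
k_i(h)=\min\left\{1,(h/(rc_i))^{1/(r-1)}\right\}.
$$

The function $N=n^{-1}\sum_ik_i$ is an increasing bijection from $[0,r\max_ic_i]$ onto $[0,1]$. Define

$$
h(y)=N^{-1}(\bar G(y)),\qquad \bar G_i(y)=k_i(h(y)),\qquad u(y)=\int_0^yh(t)\,\mathrm dt.
$$

The $G_i$ form a split. Also $u\in\mathcal U$, because $h$ is bounded, decreasing, and eventually zero. If $W_m(H)\le x_i$, then

$$
\int u\,\mathrm dH=\int h\bar H\le c_ix_i+\int(h\bar H-c_i\bar H^r)\le c_ix_i+\int u\,\mathrm dG_i-c_iW_m(G_i).
$$

Taking the supremum over $H$, averaging over $i$, and using (iii), we obtain

$$
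\int u\,\mathrm dG\le\frac1n\sum_iu^{[m]}(x_i)\le\int u\,\mathrm dG+\frac1n\sum_ic_i\left[x_i-W_m(G_i)\right].
$$

This gives (4). ∎

**Proof of Proposition 3.3.** (i) Fix a finite set $S\subset[0,1)$ that contains $0$. We find a split with $\int(\bar G_i-s)_+^2\le\int(\bar F_i-s)_+^2$ for all $i$ and all $s\in S$. By compactness of the set of splits, one split then works for all $s$, and (1) completes the proof. By Lemma 5.2, it is enough to find a split with

$$
\sum_i\pi_i\int\Psi_i(\bar G_i)\le\sum_i\pi_i\int\Psi_i(\bar F_i), \tag{5}
$$

where $\Psi_i(k)=\sum_{s\in S}c_{is}(k-s)_+^2$ and the $c_{is}>0$ are given.

For $h\ge0$, let $k_i(h)$ maximize $hk-\Psi_i(k)$ over $[0,1]$. The derivative $\Psi_i'$ is convex, piecewise linear, strictly increasing, and zero at $0$. The function $k_i$ is its inverse up to $h=\Psi_i'(1)$ and equals $1$ afterwards, so $k_i$ is concave. Hence $N=\sum_i\pi_ik_i$ is a concave, piecewise linear, increasing bijection from $[0,\max_i\Psi_i'(1)]$ onto $[0,1]$. Its inverse $\psi$ is convex, increasing, and piecewise linear, with $\psi(0)=0$.

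Set $\Psi(v)=\sum_i\pi_i\Psi_i(k_i(\psi(v)))$. Wherever $k_i'(h)\ne0$, we have $\Psi_i'(k_i(h))=h$. It follows that $\Psi'=\psi$ outside a finite set. Thus $\Psi$ is a nonnegative combination of functions $(v-s)_+^2$. The maximizing property of the $k_i$ also gives

$$
\Psi\Big(\sum_i\pi_it_i\Big)\le\sum_i\pi_i\Psi_i(t_i)\quad\text{for all }t_i\in[0,1].
$$

For the split $\bar G_i=k_i(\psi(\bar G))$, the left side of (5) equals $\int\Psi(\bar G)$. This is at most $\int\Psi(\bar F)$ by dominance, and the last display then gives (5).

(ii) Here $r\ge3$. Choose a smooth $D\ge0$ with compact support in $(0,1)$ such that $D(p)=(p-\frac12)^2-(p-\frac12)^r$ near $1/2$. For small $\epsilon>0$, the functions

$$
Q_G(t)=1+t,\qquad Q_F(t)=1+t+\epsilon D^{(r)}(t)
$$

are strictly increasing quantile functions, and $\Lambda_F^m-\Lambda_G^m=\epsilon D\ge0$. Let $F_1$ and $F_2$ be the lower and upper halves of $F$.

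Suppose that $G=(G_1+G_2)/2$ with $F_i\succeq_m^uG_i$. Since $D(1/2)=0$, (1) gives

$$
\int\bar G_1^{\,r}\le\int\bar F_1^{\,r}=\int(2\bar F-1)_+^r=\int(2\bar G-1)_+^r.
$$

But $\bar G_1\ge(2\bar G-1)_+$, so these two functions coincide. Thus $G_2$ is uniform on $[3/2,2]$. The support of $F_2$ starts at $Q_F(1/2)=3/2-\epsilon\,r!$. Hence $\Lambda^m_{F_2}(p)<\Lambda^m_{G_2}(p)$ for small $p>0$, a contradiction. ∎

**Proof of Proposition 3.4.** The pairs $(F',G')$ described in the proposition form a closed set. By Lemma 5.1, we may assume that $F$ and $G$ are supported on a finite set $E$.

The pairs on $E$ that satisfy $\succeq_3^d$ form a compact set $\mathcal R$ in a finite-dimensional space. Every point of $\mathcal R$ is a finite mixture of extreme points of the convex hull of $\mathcal R$, and these extreme points belong to $\mathcal R$. So it is enough to show that $(F,G)\in\mathcal R$ is not extreme when $F$ has at least three atoms. Define

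$$
L(t)=\int_0^t\left[Q_F(z)-Q_G(z)\right]\mathrm dz,\qquad D(p)=\tilde\Lambda_F^3(p)-\tilde\Lambda_G^3(p)=\int_p^1L(t)\,\mathrm dt.
$$

Then $D\ge0$, $L(1)=\mu_F-\mu_G\ge0$, and $2D(0)=W_3(F)-W_3(G)$.

First suppose that $D(p)=0$ for some $p\in(0,1)$. Then $L(p)=-D'(p)=0$. Cut both distributions at rank $p$. The analogues of $D$ for the lower pair and the upper pair are

$$
q\mapsto p^{-2}D(pq)\quad\text{and}\quad q\mapsto(1-p)^{-2}D(p+(1-p)q).
$$

Both pairs belong to $\mathcal R$. They differ because $F$ is not degenerate, so $(F,G)$ is not extreme.

Now suppose that $D>0$ on $(0,1)$. Let $V_F$ be the space of functions that are constant on each interval $[x,x')$ between consecutive atoms of $F$ and zero elsewhere. Define $V_G$ likewise. For $f\in V_F$, $g\in V_G$, and small $|\epsilon|$, the functions $\bar F+\epsilon f$ and $\bar G+\epsilon g$ are the survival functions of distributions $F_\epsilon$ and $G_\epsilon$ with the same atoms as $F$ and $G$. We claim that $(F_\epsilon,G_\epsilon)\in\mathcal R$ for small $|\epsilon|$ under the following two conditions:

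(a) if $\mu_F=\mu_G$, then $\int f=\int g$;

(b) if $W_3(F)=W_3(G)$, then $\int\bar Ff=\int\bar Gg$ and $\int f^2\ge\int g^2$.

The perturbed functions $L_\epsilon$ and $D_\epsilon$ converge uniformly to $L$ and $D$. For a fixed small $\eta>0$ and all small $|\epsilon|$, both quantile functions are unchanged on $(0,\eta)$ and on $(1-\eta,1)$. We check $D_\epsilon\ge0$ on three intervals.

- On $[\eta,1-\eta]$, it follows from uniform convergence.
- On $[0,\eta]$, it follows from uniform convergence if $D(0)>0$. If $D(0)=0$, then $D_\epsilon=D+D_\epsilon(0)$ there, and $D_\epsilon(0)\ge0$ by (b).
- On $[1-\eta,1]$, we have $L_\epsilon>0$ if $L(1)>0$ and $\eta$ is small. If $L(1)=0$, then $L_\epsilon(1)=0$ by (a), so $D_\epsilon=D$ there.

This proves the claim. Since $(F,G)$ is the midpoint of the pairs indexed by $\pm\epsilon$, it remains to satisfy (a) and (b) with $(f,g)\ne(0,0)$. The space $V_F$ has dimension at least two. If at most one of the equalities $\mu_F=\mu_G$ and $W_3(F)=W_3(G)$ holds, we take $g=0$ and a nonzero $f$ that solves the one linear equation required, if any.

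Suppose that both equalities hold. Let $b_F$ and $b_G$ be the largest atoms. Near $1$ we have $D(p)=(b_G-b_F)(1-p)^2/2$, so $b_G>b_F$. Consequently,

$$
\kappa:=\int_0^{b_G}G^2\,\mathrm dy=b_G-2\mu_G+W_3(G)>b_F-2\mu_F+W_3(F)=\int_0^{b_F}F^2\,\mathrm dy.
$$

Take $g=G\cdot1_{[0,b_G)}\in V_G$, so that $\int g^2=\kappa>0$. The functionals $\int f$ and $\int\bar Ff$ are linearly independent on $V_F$, because $\bar F$ takes at least two values between atoms. We can thus choose $f\in V_F$ with $\int f=\int g$ and $\int\bar Ff=\int\bar Gg$. Subtracting gives $\int Ff=\int Gg=\kappa$. By the Cauchy–Schwarz inequality,

$$
\kappa^2\le\left(\int_0^{b_F}F^2\,\mathrm dy\right)\int f^2\le\kappa\int f^2.
$$

Hence $\int f^2\ge\int g^2$, and (a) and (b) hold. ∎

**Proof of Proposition 4.1.** Let $a<1/r$ and $\gamma=(1-a)/(r-1)$. Consider the Pareto distribution $\bar P(y)=\min\{1,y^{-\gamma}\}$. Its mean may be infinite, but

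$$
W_m(P)=\frac{r(1-a)}{1-ra},\qquad M_a(P)=\left(\frac{1-a}{1-ra}\right)^{1/a},
$$

with $M_0(P)=e^{r-1}$. Thus $K=M_a(P)/W_m(P)$ is the constant in the proposition.

For each $y>0$, the number $\bar P(y)$ maximizes $ky^{a-1}-k^r/r$ over $k\in[0,1]$. So every $H\in\mathcal P$ satisfies

$$
\int u_a\,\mathrm dH-\int u_a\,\mathrm dP=\int_0^\infty y^{a-1}(\bar H-\bar P)\,\mathrm dy\le\frac{W_m(H)-W_m(P)}{r}.
$$

Both $M_a$ and $W_m$ are homogeneous of degree one in income. Rescaling $H$ so that $W_m(H)=W_m(P)$ shows that $M_a(H)\le KW_m(H)$. This inequality is trivial for $H=\delta_0$.

If $F\succeq_m^uG$, the coupling in Proposition 3.1 now gives $\int u_a\,\mathrm dG_x\le u_a(Kx)$. Integrating over $x$ yields $M_a(G)\le KM_a(F)$.

For sharpness, let $G$ be the distribution of $\min\{Y,T\}$ with $Y\sim P$, and let $F=\delta_{W_m(P)}$. Then $F\succeq_m^uG$ by (2), and $M_a(G)/M_a(F)\to K$ as $T\to\infty$. For any exponent $a'\ge1/r$, the same pairs satisfy $M_{a'}(G)\ge M_a(G)$ and $M_{a'}(F)=M_a(F)$. Since $K\to\infty$ as $a\uparrow1/r$, we conclude that $K_m^u(a')=\infty$. ∎

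**Proof of Proposition 4.2.** We first reduce to $m=3$. Since $\tilde\Lambda^{m+1}(p)=\int_p^1\tilde\Lambda^m(t)\,\mathrm dt$, the order $\succeq_3^d$ implies $\succeq_m^d$. Hence $K_3^d\le K_m^d$. With $z=(t-p)_+/(1-p)$, we also have

$$
1-z\le1-z^{m-2}\le(m-2)(1-z).
$$

So if $F\succeq_m^dG$, multiplying all incomes in $F$ by $m-2$ gives a distribution that dominates $G$ in the order $\succeq_3^d$. Hence $K_m^d\le(m-2)K_3^d$.

The case $a=1$ is the ordering of means, and the case $a\le0$ follows from (3). Let $1/2<a<1$, and define

$$
b=\frac{2a}{2a-1},\qquad\alpha=ab^{a-1},\qquad\lambda=\frac{(1-a)\alpha}{2a-1},\qquad k(y)=\frac{(ay^{a-1}-\alpha)_+}{2\lambda}.
$$

Direct integration over $(0,b)$ gives

$$
\int k=\int k^2=1,\qquad\int_0^\infty ay^{a-1}k(y)\,\mathrm dy=\alpha+2\lambda=\frac{b^a}{2}. \tag{6}
$$

For the upper bound, we show that $F\succeq_3^dG$ implies $\int y^a\,\mathrm dG\le(b^a/2)\int x^a\,\mathrm dF$. By approximation, we may assume that $F$ has mass $1/n$ at each of $x_1,\dots,x_n$. If all $x_i$ vanish, then $G=\delta_0$ and there is nothing to prove. Otherwise, let the sums below run over the indices with $x_i>0$. Set $\alpha_i=\alpha x_i^{a-1}$, $\lambda_i=\lambda x_i^{a-1}$, and

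$$
\Gamma(h)=\frac1n\sum_i\frac{(h-\alpha_i)_+^2}{4\lambda_i},\qquad\Psi(v)=\sup_{h\ge0}\{hv-\Gamma(h)\}.
$$

On $[\min_i\alpha_i,\infty)$, the derivative $\Gamma'$ is convex, piecewise linear, and strictly increasing from zero. Its inverse $\Psi'$ is therefore positive, increasing, concave, and piecewise linear. Since $\Psi(0)=0$, the function $\Psi$ is, on $[0,1]$, a nonnegative combination of $v$ and functions $\rho_s(v)$. By (1) and $\mu_G\le\mu_F$, it follows that $\int\Psi(\bar G)\le\int\Psi(\bar F)$.

The inequality $h\le\alpha_i+\lambda_i+(h-\alpha_i)_+^2/(4\lambda_i)$ gives

$$
\Psi(\bar F(y))\le\frac1n\sum_i(\alpha_i+\lambda_i)1(x_i>y).
$$

Moreover, $\Gamma(ay^{a-1})=n^{-1}\sum_i\lambda_ik(y/x_i)^2$. Combining these facts with (6), we obtain

$$
\int y^a\,\mathrm dG=\int_0^\infty ay^{a-1}\bar G\,\mathrm dy\le\int\Psi(\bar G)+\int_0^\infty\Gamma(ay^{a-1})\,\mathrm dy\le\frac{\alpha+2\lambda}{n}\sum_ix_i^a.
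$$

Thus $K_3^d(a)\le2^{-1/a}b$.

For the lower bounds, let $0<a<1$. Let $k\ge0$ be any decreasing, right-continuous function on $(0,\infty)$ with $\int k\le1$ and $\int k^2\le1$. For $\epsilon\in(0,1)$, take

$$
F=(1-\epsilon)\delta_0+\epsilon\delta_1,\qquad\bar G=\min\{1,\epsilon k\}.
$$

The function $\rho_s(v)/v$ is nonnegative, increasing, and concave in $v>0$. It lies below its tangent line $\beta_0+\beta_1v$ at $\epsilon$, and $\beta_0,\beta_1\ge0$. Therefore

$$
\int\rho_s(\bar G)\le\beta_0\epsilon+\beta_1\epsilon^2=\rho_s(\epsilon)=\int\rho_s(\bar F),
$$

so $F\succeq_3^dG$. As $\epsilon\downarrow0$, monotone convergence gives

$$
\frac{M_a(G)^a}{M_a(F)^a}\to\int_0^\infty ay^{a-1}k(y)\,\mathrm dy.
$$

For $a>1/2$, the function $k$ in (6) makes this limit $b^a/2$, which proves sharpness. For $0<a\le1/2$, the admissible choice $k(y)=y^{-1/2}\,1(y<e^{-2})/\log(1/y)$ makes it infinite. ∎
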